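\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rational}{\mathbb{Q}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\FSAC}{\mathbf{FSAC}^0_R[\sign]}
\newcommand{\FCirc}{\mathbf{FCirc}_R[\sign]}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hard Attention Transformers and Linear Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ehrmuth and Strieker showed that average hard attention encoders simulate constant-depth semi-unbounded arithmetic circuits with $\sign$ gates, using one token per edge.
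We show that circuits with linearly many edges are the limit of what linearly many tokens can achieve.
For every larger edge bound there is an explicit family that no fixed hard attention transformer evaluates from $O(n)$ tokens.
The hard function is linear separability of $n$ labelled points in $\Real^3$.
It has uniform constant-depth circuits, but a fixed transformer with $L$ layers needs $n^{1+2^{-O(L)}}$ tokens to decide it.
Our lower bounds assume exact answers on all rational inputs, and piecewise polynomial encodings and activations of bounded degree.
They allow arbitrary positional embeddings and piecewise rational attention scores of bounded degree.
In this model the trade-off is tight: with $\Theta(n\log^2 n)$ tokens and polylogarithmic width, the optimal number of layers is $\Theta(\log\log n)$.
\end{abstract}

\section{Introduction}

Most limitations of transformer encoders are proved by placing them in a circuit class.
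\citet{Hao} showed that leftmost hard attention stays within $\mathbf{AC}^0$, extending lower bounds of \citet{Hahn}.
Average hard attention can count, and \citet{MS} showed that with polynomial padding it captures uniform $\mathbf{TC}^0$.
Lower bounds inside such classes are scarce.
\citet{SHT} proved that a single small layer cannot detect matching triples, and \citet{Koz} obtained one-layer bounds at infinite precision.
\citet{CPW} treated decoders with several layers, and explained why polynomial lower bounds for encoders on discrete inputs would be a breakthrough in circuit complexity.
For real-valued softmax transformers with several layers, \citet{Dooley} showed by counting that some symmetric functions are inexpressible.
They also showed that very distant bits of a real input cannot be extracted.

\citet{ES} compared encoders with arithmetic circuits over a ring $\Rational\subseteq R\subseteq\Real$.
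Their hard attention transformers compute only functions in $\FSAC$.
Conversely, each $\FSAC$ family is simulated by a transformer that receives a description of the circuit, with one token for each edge.
They point out that non-uniformity prevents the transformers from computing all of these functions without the description.
This obstacle disappears for uniform families, and positional embeddings can supply non-uniform advice as well.
We ask whether the additional tokens are then still needed.

\paragraph{Main Results}
They are needed, even for a basic question about linear classifiers.
We consider hard attention transformers with piecewise polynomial activations and piecewise rational scores of bounded degree.
They must be correct on all rational inputs, and their encodings are piecewise polynomial of bounded degree.
\begin{itemize}
\item Linear separability in $\Real^3$ is in uniform $\FSAC$.
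No fixed transformer decides it with $n^{1+o(1)}$ tokens, whatever its positional embedding (Corollary~\ref{cor:strict}).
\item For $e(n)\ge n$, linearly many tokens suffice for all $\FSAC$ families with $O(e(n))$ edges if and only if $e(n)=O(n)$.
The counterexamples are explicit and use only the constants $0$ and $\pm1$ (Corollary~\ref{cor:threshold}).
\item For $n\log^2 n\le N\le n^2$, separability in $\Real^3$ with $O(N)$ tokens and polylogarithmic width takes
\[\Theta\Big(1+\log\frac{\log n}{\log(N/n)}\Big)\]
layers (Theorem~\ref{thm:tight}).
The upper bound uses division in the scores and a non-uniform positional embedding.
\end{itemize}
The lower bounds rely on no conjectures.
To our knowledge, they give the first explicit separation of uniform $\FSAC$ from average attention transformers with circuits as attention functions and arbitrary positional embeddings.

The proof follows the outline of the adversary of \citet{Valiant} for parallel comparisons and of the deterministic restrictions of \citet{CR}.
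It perturbs degenerate point sets, as do \citet{EricksonSeidel}.
The difficulty here is that a layer evaluates quadratically many scores, and that averaging can make each token depend on the entire input.
We use the fact that comparing two scores involves only three tokens, whereas coplanarity involves four points.
To exploit it, we combine the standard link between extremal monomials and algebraic independence with a sunflower argument \citep{ER} and with sampling in the manner of \citet{KT}.
The upper bound adapts prune-and-search \citep{Megiddo} and random sampling \citep{Clarkson}.
On parallel random access machines, linear programs of fixed dimension are known to be solvable deterministically in $(\log\log n)^{O(1)}$ steps \citep{AjtaiMegiddo,Goodrich}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the models and Section~\ref{sec:circuits} gives the circuits.
Section~\ref{sec:lower} develops the lower bound in several steps, and Section~\ref{sec:upper} matches it.
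The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$.
Throughout, $R$ is a ring with $\Rational\subseteq R\subseteq\Real$.

\subsection{Arithmetic Circuits}

We use the circuit classes of \citet{ES}.
The class $\FSAC$ is defined by families of polynomial size and constant depth.
Their gates are constants from $R$, sums of any fan-in, products of fan-in two, and $\sign\colon R\to\{-1,0,1\}$.
The functions computed by a single circuit of this kind form $\FCirc$.

\begin{definition}
A function $f\colon\Real^k\to\Real$ is \emph{piecewise rational of degree $c$} if there is a finite list of polynomials of degree at most $c$ with the following property.
On each set defined by prescribing the signs of all these polynomials, $f=p/q$, where $p,q$ have degree at most $c$ and $q$ has no zero in the set.
If $q=1$ on all pieces, $f$ is \emph{piecewise polynomial}.
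Vector-valued functions are treated componentwise.
\end{definition}

The number of pieces will play no role.
ReLU networks of any size have degree $1$, and dot-product scores have degree $2$.
Every function in $\FCirc$ is piecewise polynomial of some degree.
To see this, list the polynomials entering the $\sign$ gates under every assignment of values to those gates.

\subsection{Hard Transformers}

A transformer of dimension $d$ with $H$ heads and $L\ge1$ layers acts on a sequence $Y^0$ of \emph{tokens} in $\Real^d$.
In layer $k$, head $h$ assigns to each pair $(i,j)$ the score $f^{\mathrm{att}}_{k,h}(Y^{k-1}_i,Y^{k-1}_j)$.
Among the tokens $Y^{k-1}_j$ with maximal score for $i$, it returns the average, the leftmost or the rightmost one as $Z^{k,h}_i$.
Then
\[Y^k_i=f^{\mathrm{act}}_k\big(Y^{k-1}_i,Z^{k,1}_i,\dots,Z^{k,H}_i\big).\]
The \emph{width} is $w=(H+1)d$.
By adding unused coordinates we assume $d\ge5$.

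\begin{definition}\label{def:hard}
A \emph{hard transformer of degree $c$} is such a transformer whose attention functions are piecewise rational and whose activation functions are piecewise polynomial, both of degree $c$.

An \emph{encoding of degree $c$} produces $Y^0$ from the input.
Each token is a piecewise polynomial function of degree $c$, applied to at most $w$ polynomials of degree at most $c$ in the input.
These functions and polynomials may differ from token to token.

The transformer \emph{computes} a function from an encoding if each output value appears in a fixed coordinate of a fixed token of $Y^L$.
\end{definition}

An input embedding from $\FCirc$, an arbitrary positional embedding and any number of constant padding tokens together form an encoding.
We call it a \emph{standard encoding}.
The circuit encoding $E_C$ of \citet{ES}, followed by such an input embedding, is another example.
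Encodings may always depend on the input length.

Definition~\ref{def:hard} includes all transformers of \citet{ES} that have functions from $\FCirc$ and pool by weighted sums with hard attention.
A transformer of this kind over $R$ extends to $\Real$ by the same circuits.
Our lower bounds only assume correctness on rational inputs, so they hold for every $R$.

\subsection{Linear Separability}

A labelled point is a pair $(p,\lambda)\in\Real^3\times\{-1,1\}$.
Circuits read a positive label as $1$ and any other label as $-1$.
A list of labelled points is \emph{separable} if some affine function $\varphi$ satisfies $\lambda\varphi(p)>0$ for all of them.
With $v_a=\lambda_a\cdot(p_a,1)$, this says that the inequalities $\ip{v_a}{u}>0$ have a common solution $u\in\Real^4$.

\begin{definition}
Let $4\le B\le n$.
The function $\Sep_{n,B}$ splits $n$ labelled points into $\lfloor n/B\rfloor$ consecutive \emph{blocks} of $B$ points and ignores the remainder.
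For each block it outputs $1$ if the block is separable and $0$ otherwise.
We write $\Sep_n=\Sep_{n,n}$.
\end{definition}

\section{Deciding Separability with Circuits}\label{sec:circuits}

By Helly's theorem, finitely many convex sets in $\Real^4$ have a common point if every five of them do.
So a block is separable if and only if every five of its points are.
By quantifier elimination, separability of five points is a Boolean combination of sign conditions on integer polynomials.
The test for zero is $1-\sign(x)^2$, so one fixed circuit with constants $0,\pm1$ outputs $1$ on inseparable $5$-tuples and $0$ on the others.
For each block we take $B^5$ copies of this circuit, add their outputs and test the sum for zero.

\begin{theorem}\label{thm:circuits}
The function $\Sep_{n,B}$ has $\FSAC$ circuits with $O(nB^4)$ edges, constants $0,\pm1$, and depth bounded by an absolute constant.
They are logspace-uniform if $B$ is computable from $1^n$ in logarithmic space.
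\end{theorem}

\section{Hiding Separability from Transformers}\label{sec:lower}

We construct an open set of inputs on which every discrete decision of the transformer is constant, but separability is not.
Many points of both labels are kept on a common plane.
In each step we move some of them to the correct side of that plane, and thereby fix the next decisions of the transformer.

\subsection{Keeping Points Coplanar}

Let $\mathcal P$ index the points that belong to a block, and set all other inputs to zero.
For $a\in\mathcal P$, let $t_a\in[B]$ be the \emph{offset} of $a$ in its block.
Divide each block into four consecutive \emph{quarters} of at least $\lfloor B/4\rfloor$ points, and label the quarters $1,-1,1,-1$.
We only use points of the form
\[p_a=(t_a,t_a^2,x_a).\]
The remaining input is $x\in\Real^{\mathcal P}$.
We describe it redundantly as
\begin{equation}\label{eq:sub}
x_a=\theta_{\beta}(t_a)+y_a\qquad\text{for $a$ in block $\beta$},
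\end{equation}
where $\theta_\beta$ is a polynomial of degree at most two with variable coefficients.
The points of a block with $y_a=0$ are coplanar.

Substituting \eqref{eq:sub} turns a polynomial $g(x)$ into a polynomial in $y$ with coefficients in $\Real[\theta]$.
By a \emph{monomial of $g$} we mean a monomial in $y$ with nonzero coefficient.
It \emph{avoids} $S\subseteq\mathcal P$ if it contains no $y_a$ with $a\in S$.

\begin{definition}
A polynomial $g$ \emph{survives} $S\subseteq\mathcal P$ if some monomial of $g$ avoids $S$.
Equivalently, $g$ stays a nonzero polynomial after setting $y_a=0$ for all $a\in S$.
\end{definition}

\begin{example}
The polynomial $x_1-3x_2+3x_3-x_4$ becomes $y_1-3y_2+3y_3-y_4$.
It survives $S$ unless $\{1,2,3,4\}\subseteq S$.
\end{example}

\subsection{Marking Points}

Fix $N\ge n$ and a degree bound $D\ge1$.
The decisions made in a layer have the following form.

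\begin{definition}
A \emph{round of tests} consists of $N$ tuples of at most $w$ polynomials in $x$, and a finite set of nonzero polynomials of degree at most $D$ in $x$, the \emph{tests}.
For each test $g$ we are given a nonempty set $\tau(g)\subseteq[N]$ of size at most three, such that $g$ is a polynomial in the entries of the tuples indexed by $\tau(g)$.
\end{definition}

A test may depend on every point.
Nevertheless, its survival can be guaranteed by looking at a few marked points, and few tokens can mark only few points.

\begin{lemma}\label{lem:mark}
There is a number $\Delta\ge2$ with $\Delta=O(wD^5\log B)$ such that the following holds.
In every round of tests one can assign a set $M(g)\subseteq\mathcal P$ to each test $g$ so that
\begin{enumerate}
\item[(a)] $g$ survives every $S$ with $|S\cap M(g)|\le3$, and
\item[(b)] $\big|\bigcup_{g:\,\tau(g)\subseteq T}M(g)\big|\le\Delta|T|$ for every $T\subseteq[N]$.
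\end{enumerate}
\end{lemma}

\subsection{Shrinking the Coplanar Set}

Call $S$ \emph{$(k,b)$-balanced} if it consists of exactly $b$ points from each quarter of $k$ blocks.
Using (b), we assign a small set of tokens to most points of $S$, so that any test marking the point must use one of these tokens.
We then keep points whose token sets are disjoint.
A test has only three tokens, so it marks at most three of the points kept, and (a) applies.

\begin{lemma}\label{lem:shrink}
There is an absolute constant $C\ge1$ with the following property.
Consider a round of tests and a nonempty $(k,b)$-balanced set $S$, and put $\rho=\Delta N/|S|$.
If $b\ge\rho^C$, then $S$ has a $(\lceil k/4\rceil,b')$-balanced subset with $b'\ge b/\rho^C$ that every test survives.
\end{lemma}

\subsection{Bounding the Number of Tokens}

One round of tests fixes the pieces used by the encoding.
Two more rounds per layer fix the attention patterns and the pieces used by the activation function.
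The outputs are then polynomials on an open set.
If the coplanar set is still nonempty and balanced, this open set contains inputs with both answers.

\begin{theorem}\label{thm:lower}
There is an absolute constant $A$ with the following property.
Let $4\le B\le n\le N$ and $c\ge2$.
Suppose a hard transformer of degree $c$ and width $w$ with $L$ layers computes $\Sep_{n,B}$ on all rational inputs, from an encoding of degree $c$ with at most $N$ tokens.
Then
\[\frac Nn\cdot w\cdot c^L\cdot\log B\;\ge\;B^{\,2^{-AL}}.\]
\end{theorem}

For a fixed transformer, $w$, $c$ and $L$ are constants.
Taking $B=n$ and using Theorem~\ref{thm:circuits} gives the separation.

\begin{corollary}\label{cor:strict}
The family $(\Sep_n)_n$ is in logspace-uniform $\FSAC$.
A fixed hard transformer with $L$ layers needs $n^{1+2^{-O(L)}}$ tokens, for all large $n$, to compute it on rational inputs from encodings of bounded degree.
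In particular, no positional embedding together with $n^{1+o(1)}$ padding tokens suffices.
\end{corollary}

Slowly growing blocks show exactly where linear length stops being sufficient.

\begin{corollary}\label{cor:threshold}
Let $e(\nu)\ge\nu$, where $\nu$ denotes the number of circuit inputs.
The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\FSAC$ family with $O(e(\nu))$ edges, some fixed hard transformer computes its function from encodings of bounded degree with $O(\nu)$ tokens.
\item[(ii)] $e(\nu)=O(\nu)$.
\end{enumerate}
If (ii) fails, then (i) fails for a family from Theorem~\ref{thm:circuits}.
\end{corollary}

\begin{proof}
By \citet[Theorem~4.11]{ES}, for each $K$ there is one average attention transformer, with dot-product scores and polynomial embedding and activations, that simulates all $\FSAC$ circuits of depth at most $K$ from the encoding $E_C$.
This encoding has one token per edge, input gate and constant gate.
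After unused constants are deleted, (ii) therefore implies (i).

If $e(\nu)/\nu$ is unbounded, take $n=\lfloor\nu/4\rfloor$ points and $B=\min\{n,4\lfloor(e(\nu)/\nu)^{1/4}\rfloor\}$, for $\nu\ge16$.
The circuits for $\Sep_{n,B}$ have $O(e(\nu))$ edges, and $B$ is unbounded.
By Theorem~\ref{thm:lower}, so is $N/n$.
\end{proof}

\section{Deciding Separability with Transformers}\label{sec:upper}

We now show that the dependence on $L$ in Theorem~\ref{thm:lower} is correct up to the constant $A$.
A \emph{system} in $\Real^k$ is a list $V$ of vectors.
Its solution set is the open convex cone
\[Q(V)=\{u\in\Real^k_{>0}\mid \ip vu>0\text{ for all }v\in V\}.\]
The separating affine functions form an open set.
Hence labelled points in $\Real^3$ are separable if and only if one of $16$ systems in $\Real^4$ is solvable, namely those obtained from the $v_a$ by changing signs of coordinates.
Systems are stored with one vector per token.
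All constructions use average and leftmost attention, and their degree is an absolute constant.

\subsection{Using Pairwise Attention}

Fourier--Motzkin elimination replaces a system by one inequality for each pair of its vectors.
Attention can search these pairs without storing them.

\begin{lemma}\label{lem:three}
With $m+3$ tokens and $O(1)$ layers, a hard transformer of constant width decides whether a system of $m$ vectors in $\Real^3$ is solvable.
If it is not, the transformer finds an unsolvable subsystem of at most four vectors.
\end{lemma}

In particular, a fixed hard transformer decides separability in the plane with $n+3$ tokens.
So three is the least dimension for which Corollary~\ref{cor:strict} holds for all hard transformers.

\subsection{Discarding Constraints}

For a system in $\Real^4$, we cover the solutions of a small sample by simplicial cones.
Lemma~\ref{lem:three}, applied to their facets, either settles the problem or helps to find one cone containing all solutions.
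For a suitable sample, most inequalities hold throughout that cone.

\begin{lemma}\label{lem:prune}
There is an absolute constant $\eta\ge1$ such that the following holds for all $m\ge1$ and $g\ge2$.
With a suitable positional embedding, $O(g^\eta m\log(2m))$ tokens and $O(1)$ layers, a hard transformer of constant width does one of two things for every system of $m$ vectors in $\Real^4$.
It decides solvability, or it produces a system of $\lfloor m/g\rfloor$ vectors that is solvable exactly when the given one is.
\end{lemma}

As the system shrinks, the same number of tokens permits larger values of $g$.

\begin{theorem}\label{thm:tight}
Let $n\ge4$ and $n\log^2n\le N\le n^2$, and put
\[\Lambda=1+\log\frac{\log n}{\log(N/n)}.\]
A hard transformer of constant degree, with $O(\Lambda)$ layers and width $O(\Lambda)$, computes $\Sep_n$ on all real inputs from a standard encoding with $O(N)$ tokens.
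Conversely, with $O(N)$ tokens, width $(\log n)^{O(1)}$, and transformer and encoding of constant degree, $\Omega(\Lambda)$ layers are necessary.
\end{theorem}

\section{Conclusion}

Non-uniformity is not the only difference between average attention transformers and $\FSAC$.
The simulation of \citet{ES} uses linearly many tokens for circuits with linearly many edges.
No choice of hard transformer and bounded-degree encoding extends this to a larger edge bound, even for explicit families.

Our lower bounds concern exact worst-case computation on rational inputs of unrestricted bit length.
They make no statement about finite alphabets, or about random positional embeddings that succeed with high probability on each input.
Randomness is known to allow constant parallel time for linear programs of fixed dimension \citep{AlonMegiddo}.
The proof needs a degree bound, so it does not cover softmax, layer normalization or product pooling.
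We also leave open whether the upper bound in Theorem~\ref{thm:tight} can be reached with dot-product scores.

\section*{Impact Statement}

The results are mathematical statements about idealized models, and we foresee no direct societal effects.

\appendix
\section*{Appendix}

\subsection*{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
We first choose a family $\mathcal I$ of subsets of $[B]$ with this property: for all disjoint $U,U'\subseteq[B]$ with $|U|\le3$ and $|U'|\le D$, some $I\in\mathcal I$ contains $U$ and is disjoint from $U'$.
Let a random set contain each offset independently with probability $1/(2D)$.
It serves a given pair $(U,U')$ with probability at least
\[(2D)^{-3}\big(1-1/(2D)\big)^D\ge 1/(16D^3).\]
There are at most $(B+1)^{D+3}$ pairs.
By the union bound, a family with $|\mathcal I|=O(D^4\log B)$ exists.
Put $\Delta=wD|\mathcal I|$.

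For $I\subseteq[B]$, let $\widehat I$ be the set of points, in all blocks, whose offset lies in $I$.
For each $I\in\mathcal I$ fix an ordering of $\mathcal P$ in which $\widehat I$ comes first.
For a nonzero polynomial $g$, let $e_I(g)\in\mathbb N^{\mathcal P}$ be the lexicographically least exponent vector of a monomial of $g$.
Two facts follow from the definition.
\begin{itemize}
\item If some monomial of $g$ avoids $\widehat I$, then $e_I(g)$ vanishes on $\widehat I$.
\item We have $e_I(gg')=e_I(g)+e_I(g')$, because $\Real[\theta]$ is an integral domain.
\end{itemize}
For a test $g$, define $M(g)$ as the union of the supports of the $e_I(g)$ over $I\in\mathcal I$.

(a) Let $|S\cap M(g)|\le3$, and let $U$ be the set of offsets of the points in $S\cap M(g)$.
The set $\widehat U$ has at most three points in each block.
By quadratic interpolation, every $x$ has a representation \eqref{eq:sub} in which $y$ vanishes on $\widehat U$.
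Since $g\ne0$, some monomial of $g$ therefore avoids $\widehat U$.
The offsets of its variables form a set $U'$ of size at most $D$ that is disjoint from $U$.

Choose $I\in\mathcal I$ for the pair $(U,U')$.
The monomial avoids $\widehat I$, so $e_I(g)$ vanishes on $\widehat I\supseteq S\cap M(g)$.
It also vanishes outside $M(g)$.
Hence it vanishes on $S$, and $g$ survives $S$.

(b) Fix $T$ and $I$.
Among the tests with $\tau(g)\subseteq T$, choose $g_1,\dots,g_r$ such that the vectors $e_I(g_i)$ form a basis of the rational span of all their vectors $e_I(g)$.
The products $\prod_i g_i^{\alpha_i}$ have pairwise different least exponents $\sum_i\alpha_ie_I(g_i)$.
They are therefore linearly independent, which means that $g_1,\dots,g_r$ are algebraically independent over $\Real$.
These tests lie in an algebra with at most $w|T|$ generators, so $r\le w|T|$.

Every vector in the span is supported in the union of the supports of the basis vectors.
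This union has at most $Dr\le Dw|T|$ elements.
Summing over $I\in\mathcal I$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $m=|S|=4kb$.
Since $m\le N$, we have $\rho\ge\Delta\ge2$.
Put
\[p=\frac1{64\rho},\qquad s=\lceil p^{-3}\rceil,\qquad h=39s^3.\]
For $a\in S$ let $\mathcal F_a=\{\tau(g)\mid a\in M(g)\}$.
By Lemma~\ref{lem:mark}(b), any $T\subseteq[N]$ contains a member of $\mathcal F_a$ for at most $\Delta|T|$ points $a$.

\emph{Cores.}
Call $\kappa\subseteq[N]$ a \emph{core} of $a$ if there are $\tau_1,\dots,\tau_s\in\mathcal F_a$, not necessarily distinct, such that the sets $\tau_i\setminus\kappa$ are pairwise disjoint.
In particular, any set containing a member of $\mathcal F_a$ is a core.
Suppose $\kappa$ is not a core.
Then all sets $\tau\setminus\kappa$ with $\tau\in\mathcal F_a$ are nonempty, and a maximal disjoint collection of them has fewer than $s$ members.
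Its union $X_a(\kappa)$ has at most $3s$ elements and meets every such $\tau\setminus\kappa$.

Build a tree of subsets of $[N]$ with root $\emptyset$.
A node $\kappa$ that has fewer than three elements and is not a core gets the children $\kappa\cup\{j\}$ for $j\in X_a(\kappa)$.
Let $K_a$ be the union of all nodes, so that $|K_a|\le3s+9s^2+27s^3\le h$.
We claim:
\begin{equation}\label{eq:core}
\text{every $\tau\in\mathcal F_a$ contains a core $\kappa\subseteq K_a$ of $a$.}
\end{equation}
Indeed, a node $\kappa\subseteq\tau$ that is not a core is a proper subset of $\tau$.
So it has a child contained in $\tau$.
Descending in this way from the root ends at a core.

\emph{Exceptional points.}
Let $P$ be the set of indices that lie in $K_a$ for more than $64\Delta h$ points $a\in S$.
Then $|P|\le m/(64\Delta)$.
Let $E$ be the set of points of $S$ that have a core contained in $P$.

Form $T$ by adding each index to $P$ independently with probability $p$.
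Then
\[\mathbb E|T|\le\frac m{64\Delta}+pN=\frac m{32\Delta}.\]
For $a\in E$, the definition of a core shows that $T$ contains a member of $\mathcal F_a$ with probability at least $1-(1-p^3)^s\ge1/2$.
Hence $|E|/2\le\Delta\,\mathbb E|T|$, that is,
\[|E|\le m/16=kb/4.\]

\emph{Conflicts.}
Join distinct $a,a'\in S\setminus E$ if $K_a\setminus P$ and $K_{a'}\setminus P$ intersect.
Every degree in this graph is less than $\Gamma=64\Delta h^2+1$.
Let $S'\subseteq S\setminus E$ be independent and let $g$ be a test.
If $a\in S'\cap M(g)$, then $\tau(g)\in\mathcal F_a$.
By \eqref{eq:core} and $a\notin E$, the set $\tau(g)$ meets $K_a\setminus P$.
These sets are disjoint for different $a\in S'$, so $|S'\cap M(g)|\le|\tau(g)|\le3$.
By Lemma~\ref{lem:mark}(a), every test survives $S'$.

\emph{Balance.}
We have $\Gamma=O(\rho^{19})$ and $\rho\ge2$, so $32\Gamma\le\rho^C$ for an absolute constant $C$.
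Put $b'=\lfloor b/(16\Gamma)\rfloor$.
The assumption $b\ge\rho^C$ gives $b'\ge b/(32\Gamma)\ge b/\rho^C$.

We choose $S'$ greedily, one block at a time.
Call a point of $S$ \emph{forbidden} if it lies in $E$, has been chosen, or is adjacent to a chosen point.
Completing a block forbids at most $4b'\Gamma\le b/4$ further points.
While fewer than $k/4$ blocks are complete, at most $kb/4+kb/16$ points are forbidden, and more than $3k/4$ blocks of $S$ remain.
One of these contains at most $5b/12$ forbidden points.
Since $5b/12+b/4<b$, we can successively choose $b'$ points from each of its quarters without taking a forbidden one.
We continue until $\lceil k/4\rceil$ blocks are complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $D=2c^{L+2}$.
Call a pair $(S,\Omega)$ \emph{valid} if $S$ is nonempty and balanced, and $\Omega\subseteq\Real^{\mathcal P}$ is an open set containing an input of the form \eqref{eq:sub} with
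\begin{equation}\label{eq:valid}
y_a=0\ \text{ for }a\in S,\qquad\lambda_ay_a>0\ \text{ for }a\notin S.
\end{equation}
We start with $\Omega_0=\Real^{\mathcal P}$ and any $(\lfloor n/B\rfloor,b_0)$-balanced set $S_0$, where $b_0=\lfloor B/4\rfloor$.
Then $|S_0|\ge n/4$.

\emph{One round.}
Let $(S,\Omega)$ be valid, and let $S'$ be given by Lemma~\ref{lem:shrink} for a round of tests.
Consider the parameters $(\theta,y)$ that satisfy \eqref{eq:valid} for $S'$ and describe an input in $\Omega$.
They form an open subset of the subspace where $y$ vanishes on $S'$.
This subset is nonempty: take parameters for $S$ and move $y_a$ slightly in direction $\lambda_a$ for each $a\in S\setminus S'$.
Every test is a nonzero polynomial on the subspace, so all tests are nonzero at some point of the subset.
Let $\Omega'\subseteq\Omega$ be a small open ball around the corresponding input.
Then $(S',\Omega')$ is valid, and every test has constant sign on $\Omega'$.

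\emph{The rounds of the transformer.}
In each of the following rounds we omit tests that are identically zero, since their sign is already constant.
If there are fewer than $N$ tokens, we add unused tuples.

In the first round, the tuples are the inner polynomials of the encoding.
The tests are the polynomials defining its pieces, evaluated on these tuples.
Afterwards $Y^0$ agrees on the current open set with polynomials of degree at most $c^2$.

Suppose that $Y^{k-1}$ agrees on the current open set with polynomials of degree at most $c^{k+1}$.
Take these as the tuples, and write $Y_i=Y^{k-1}_i$.
For every head and all $i,j,j'$, we test
\begin{itemize}
\item the polynomials defining the pieces of the score and all its denominators, evaluated at $(Y_i,Y_j)$, and
\item for any two pieces $p/q$ and $p'/q'$ of the score, possibly equal, the polynomial
\[p(Y_i,Y_j)\,q'(Y_i,Y_{j'})-p'(Y_i,Y_{j'})\,q(Y_i,Y_j).\]
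\end{itemize}
Each test uses at most three tuples and has degree at most $2c^{k+2}\le D$.
Their signs determine the set of tokens with maximal score for each $i$.
After this round, each $Z^{k,h}_i$ is therefore a fixed linear combination of the $Y_j$.

In the next round, the tuples are $(Y_i,Z^{k,1}_i,\dots,Z^{k,H}_i)$, which have $w$ entries.
The tests are the polynomials defining the pieces of $f^{\mathrm{act}}_k$, evaluated on these tuples.
Afterwards $Y^k$ agrees with polynomials of degree at most $c^{k+2}$.

\emph{Not all rounds can be completed.}
Suppose that Lemma~\ref{lem:shrink} applies in all $2L+1$ rounds, and let $(S,\Omega)$ be the final pair.
Fix a block $\beta$ that meets $S$.
The output for this block agrees on $\Omega$ with a polynomial $F$.

Take parameters satisfying \eqref{eq:valid} and move $y_a$ slightly in direction $\lambda_a$ for all $a\in S$.
The plane given by $\theta_\beta$ then separates the block strictly.
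So the block is separable on a nonempty open subset of $\Omega$.
As $F=1$ at all rational points of that subset, $F$ is the constant $1$.

On the other hand, $\Omega$ contains an input with rational parameters satisfying \eqref{eq:valid}.
Choose one point of $S$ from each quarter of $\beta$.
An affine function evaluated at $(t,t^2,\theta_\beta(t))$ is a polynomial of degree at most two in $t$.
It cannot take the signs $1,-1,1,-1$ at four increasing offsets.
So the block is not separable and $F=0$ at this input, a contradiction.

\emph{Parameters.}
Let $b_j$ and $\rho_j$ be the parameters after $j$ rounds.
Lemma~\ref{lem:shrink} gives $b_{j+1}\ge b_j/\rho_j^C$ and $\rho_{j+1}\le4\rho_j^{C+1}\le\rho_j^{C+3}$.
By induction,
\[\rho_j\le\rho_0^{(C+3)^j}\qquad\text{and}\qquad b_j\ge b_0\big/\rho_0^{(C+3)^j}.\]
If $b_0\ge\rho_0^{(C+3)^{2L+1}}$, then $b_j\ge\rho_j^C$ for all $j\le2L$, and all rounds can be completed.
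We conclude that
\[B\le8b_0<8\rho_0^{(C+3)^{2L+1}}.\]
Let $X=(N/n)\,w\,c^L\log B$, so that $X\ge4$.
Then
\[\rho_0\le4\Delta N/n=O\big((N/n)\,w\,c^{5L+10}\log B\big)\le X^{O(1)},\]
with absolute implied constants.
Hence $B\le X^{2^{AL}}$ for an absolute constant $A$.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:upper}}

The positional embedding gives each token its index and constantly many numbers describing its role.
We use two operations, which all tokens can perform simultaneously in $O(1)$ layers.
A \emph{condition} is a fixed Boolean combination of polynomial inequalities in the entries of two tokens.
\begin{itemize}
\item \emph{Selection.}
Token $i$ copies data from a token $j$ that maximizes a piecewise rational function $f(Y_i,Y_j)$ subject to a condition, or learns that no token satisfies the condition.
Use leftmost attention with score $f/(1+|f|)$ where the condition holds and $-2$ elsewhere.
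The activation function then checks the condition on the token received.
Reading the token with a given index or role is a special case.
\item \emph{Counting.}
Token $i$ obtains the number $k$ of tokens that satisfy a condition.
It averages over these tokens and one additional token, the only one with a $1$ instead of a $0$ in a reserved coordinate.
This yields $1/(k+1)$.
It then selects the token whose index times this value is $1$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Add the three unit vectors to the system, and let $\gamma_a$ be the last entry of $v_a$.
The \emph{derived vectors} are the $v_a$ with $\gamma_a=0$ and the combinations $\gamma_av_b-\gamma_bv_a$ with $\gamma_a>0>\gamma_b$.
They have the form $(\alpha,\beta,0)$.
A pair $(u_1,u_2)$ extends to a solution if and only if $\alpha u_1+\beta u_2>0$ for all derived vectors.
Indeed, the combinations say that each lower bound on $u_3$ is less than each upper bound.

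Since $u_1>0$, we may scale to $u_1=1$.
Each derived inequality is then always true, always false, or a strict lower or upper bound $-\alpha/\beta$ on $u_2$.
So the system is unsolvable exactly when one inequality is always false, or some lower bound is at least some upper bound.

The numbers $\alpha,\beta$ are piecewise polynomial in at most two tokens.
Each token selects partners, possibly itself, that give its greatest lower bound, its least upper bound and a false inequality, where these exist.
It stores the pairs $(\alpha,\beta)$ and the vectors involved.
One token then selects the extreme bounds over all tokens and looks for a false inequality.
It compares the two bounds by cross-multiplication.

If the system is unsolvable, at most two derived vectors witness this.
They come from at most four vectors.
The added unit vectors can be omitted from these, since solutions are positive by definition.
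\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Let $V=(v_1,\dots,v_m)$, and let $s=\lceil C'g^2\rceil$ for a large absolute constant $C'$.
For a list $J\in[m]^s$ define the closed cone
\[P_J=\{u\in\Real^4_{\ge0}\mid\ip{v_a}u\ge0\text{ for all $a$ in $J$}\}.\]
It has $s+4$ defining vectors, counting the unit vectors.
Any three of them, say $v,v',v''$, give two \emph{candidates} $\pm r$, where $\ip rz=\det(v,v',v'',z)$ for all $z$.
A \emph{corner} is a nonzero candidate that lies in $P_J$.
The cone is pointed and each extreme ray contains a corner, so the corners generate $P_J$.
Call $J$ \emph{good} if each corner $r$ has $\ip{v_a}r<0$ for at most $m/(4g)$ indices $a\in[m]$.

\emph{Fixed samples.}
Choose $J$ uniformly at random, and condition on the entries that define one candidate.
If the candidate violates more than $m/(4g)$ inequalities, it lies in $P_J$ with probability at most $(1-1/(4g))^{s-3}$.
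So $J$ fails to be good with probability at most
\[2(s+4)^3e^{-(s-3)/(4g)}\le1/2.\]

Which lists are good depends only on the signs of the $4\times4$ determinants formed from the $v_a$ and the unit vectors.
We use the bound of \citet{Warren} in the form given by \citet{PR}: $\ell$ real polynomials of degree at most $\delta$ in $k\le\ell$ variables have at most $(O(\delta\ell/k))^k$ sign patterns in $\{-1,0,1\}^\ell$.
Here this gives $(2m)^{O(m)}$ patterns.
By the union bound, there is a collection of $O(m\log(2m))$ lists that contains a good list for every $V$.
We store it in the positional embedding, with one list entry per token.

\emph{Step 1: finding a good list.}
If $V$ contains the zero vector, it is unsolvable, so assume it does not.
Each list entry reads its vector.
We use one token for each candidate of each list.
It reads its three vectors and computes the candidate.
It checks whether this is a corner by inspecting its coordinates and searching for a violated entry of its own list.
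It also counts the violated inequalities of $V$.
One token per list searches for a corner with too large a count, and a further selection picks a good list $J$.

\emph{Step 2: examining triples of corners.}
For each triple $r_1,r_2,r_3$ of corners of $J$, a separate group of $m+7$ tokens applies Lemma~\ref{lem:three} to the vectors
\[\big(\ip v{r_1},\ip v{r_2},\ip v{r_3}\big),\]
where $v$ ranges over $V$ and the four unit vectors.
We reserve a group for every triple of candidates and leave the superfluous groups idle.
If one of these systems is solvable, so is $V$.

Otherwise each group returns at most four vectors $v$ that witness unsolvability.
Let $W$ consist of all these vectors and the vectors listed in $J$.
Then $|W|=O(s^9)$ and
\[Q(V)\subseteq Q(W)\subseteq P_J.\]
The set $Q(W)$ contains no positive combination of three corners.
Since it is open, it contains no nonnegative combination of three corners either.

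\emph{Step 3: locating the solutions.}
A \emph{cell} is the set of positive combinations of four linearly independent corners.
It is an open subset of $\Real^4_{>0}$.
By Step~2, the convex set $Q(W)$ misses the boundary of every cell.
So any cell that meets $Q(W)$ contains it.
If $Q(W)$ is nonempty, the corners span $\Real^4$, and by Carath\'eodory's theorem the closures of the cells cover $P_J$.
In that case some cell meets $Q(W)$.

By Helly's theorem, a cell meets $Q(W)$ if and only if every five inequalities of $W$ have a common solution in the cell.
By quantifier elimination, a fixed piecewise polynomial function of the four corners and the five vectors decides the latter.
We use one token for each such choice, $s^{O(1)}$ in total.
Two selections then find a cell that meets $Q(W)$.
If there is none, $V$ is unsolvable.

\emph{Step 4: discarding inequalities.}
Let $r_1,\dots,r_4$ span the chosen cell, which contains $Q(V)$.
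Then $V$ is solvable if and only if the system of vectors
\[\big(\ip{v_a}{r_1},\dots,\ip{v_a}{r_4}\big),\qquad a\in[m],\]
is solvable.
These vectors are nonzero, because the $r_i$ form a basis.
Those without a negative entry are satisfied by every positive $u$ and can be dropped.
Since $J$ is good, at most $4\cdot m/(4g)=m/g$ remain.

Each remaining token counts the remaining tokens before it.
Token $i\le\lfloor m/g\rfloor$ then reads the one with count $i-1$, or takes a unit vector if there is none.

Every step takes $O(1)$ layers and coordinates and uses functions of constant degree.
The number of tokens is $s^{O(1)}m\log(2m)$, which has the required form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We treat the $16$ systems one after the other, applying Lemma~\ref{lem:prune} repeatedly to each.
Put $m_0=n$, and while $m_k\ge1$ define
\[\sigma_k=\frac N{m_k\log n},\qquad g_k=\max\{2,\sigma_k^{1/\eta}\},\qquad m_{k+1}=\lfloor m_k/g_k\rfloor.\]
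Since $N/n\ge\log^2n$, we have $\sigma_0\ge\sqrt{N/n}\ge2$.
Each application uses $O(N)$ tokens.
The tokens are reused, and their roles in each application occupy $O(1)$ coordinates of the positional embedding.
Once an answer is found it is stored, and later applications are ignored.

As long as $m_{k+1}\ge1$, we have
\[\sigma_k^{1+1/\eta}\le\sigma_{k+1}\le n^2.\]
So after $O(\Lambda)$ applications either an answer has been found, or the system is empty and hence solvable.
This gives $O(\Lambda)$ layers and width $O(\Lambda)$.

For the converse we may assume $L\le\Lambda=O(\log\log n)$.
Then $w\,c^L\log n$ is at most $(\log n)^{O(1)}\le(N/n)^{O(1)}$.
Theorem~\ref{thm:lower} with $B=n$ gives
\[2^{AL}=\Omega\Big(\frac{\log n}{\log(N/n)}\Big).\]
Together with $L\ge1$, this implies $L=\Omega(\Lambda)$.
\end{proof}

\end{document}
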